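# The Convergence Margin of Adaptive Embedded Subgraph Algorithms beyond Walk-Summability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Embedded Trees algorithm, without damping or diagonal loading, in Gaussian graphical models that are not walk-summable. Chandrasekaran, Johnson and Willsky observed that adaptive subgraph selection seems to enlarge the class of models in which this algorithm converges. We determine the worst-case size of this effect for valid models whose graph is a union of $k$ forests and whose partial correlations are bounded away from $\pm1$. As $k\to\infty$, a polynomial-time rule for selecting forests converges whenever the walk-sum spectral radius is at most $1+(2-o(1))/k$. The constant 2 is optimal: at radius $1+(2+o(1))/k$ there are well-conditioned problems on which *every* sequence of subgraphs diverges, even with treewidth up to a small constant fraction of the number of variables. For large $k$, stationary iterations of such treewidth, all sequences of spanning trees, and the original adaptive rules have no margin at all. They can fail at radii arbitrarily close to 1.

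## 1 Introduction

Computing the mean of a Gaussian graphical model amounts to solving a sparse, symmetric, positive-definite linear system $(I-R)x=h$. The Embedded Trees (ET) algorithm [1] does this through exact inference on a sequence of tractable subgraphs. Chandrasekaran, Johnson and Willsky [2, 3] proved that every such sequence converges if the model is walk-summable [4]. This means that $\varrho(\bar R)<1$, where $\bar R$ is the entrywise absolute value of $R$. They also showed that outside this class *some* sequence fails. Their experiments suggested that a *well-chosen* sequence succeeds more widely, and they raised the problem of obtaining convergence in non-walk-summable models by restricting the order in which walks are summed.

We determine how far past $\varrho(\bar R)=1$ the choice of subgraphs can guarantee convergence. The answer depends on the arboricity $k$, the number of forests needed to cover the graph. Assume that the partial correlations are at most a fixed $a<1$ in magnitude. For fixed $\varepsilon>0$ and large $k$, we give an adaptive rule that converges in every valid model with $\varrho(\bar R)\le1+(2-\varepsilon)/k$ (Theorem 1). We then construct problems with $\varrho(\bar R)=1+(2+\varepsilon)/k$ on which no sequence of subgraphs of treewidth at most $\alpha|V|$ converges, where $\alpha>0$ depends only on $k$ (Theorem 2). Thus the margin is $(2+o(1))/k$, or $(4+o(1))/d$ in terms of the maximum degree $d$. Neither thin hypertrees nor unlimited lookahead improves the constant.

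We also show that the methods of [2] attain none of this margin. For large $k$, there are models with $\varrho(\bar R)$ arbitrarily close to 1 on which our rule converges, while all three adaptive rules of [2] and every tractable stationary iteration fail (Theorem 3). In these models it is necessary to omit, from time to time, edges that lie on no cycle.

The earlier guarantees that we know of for this iteration outside the walk-summable class rest on the criterion for stationary convergence [1, 5], which includes the Gauss-Jacobi condition $\varrho(R)<1$. No tractable subgraph meets that criterion in the models of Theorem 3. Our rule also passes the Gauss-Jacobi limit for every $k$, converging when $\varrho(R)\le1+\gamma(a)/k$. Later work on adaptive selection has sought faster convergence from richer subgraphs [6]. Convergence in all valid models can be forced by changing the iteration, through diagonal loading [7] or a reduced step size [8]. Our subject is what subgraph selection achieves by itself. The general idea of stabilizing a system by switching so as to decrease a quadratic function comes from control theory [9].

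## 2 Background

Let $\mathcal G=(V,\mathcal E)$ be the graph of the off-diagonal nonzero entries of a symmetric matrix $J=I-R$ with unit diagonal. The entries $R_{u,v}$ are the *partial correlations*. The model is *valid* if $J\succ0$, and its mean is then $x=J^{-1}h$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|e\|_J^2=e^TJe$.

If $\mathcal G$ has arboricity at most $k$, any $j\ge1$ nodes span at most $k(j-1)$ edges, and the edges can be oriented with all out-degrees at most $k$. By the Nash-Williams theorem [10], the first property also implies arboricity at most $k$. In particular, a graph of maximum degree $2k-1$ has arboricity at most $k$.

### 2.1 Walk-sums

Give each walk in $\mathcal G$ a weight equal to the product of the partial correlations along it. The sums of these weights between all pairs of nodes converge absolutely exactly when $\varrho(\bar R)<1$, and they then give the entries of $J^{-1}$ [4]. We call $\varrho(\bar R)$ the *walk-sum spectral radius*. One always has $\varrho(R)\le\varrho(\bar R)$.

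### 2.2 Embedded Trees algorithm

For $\mathcal S\subseteq\mathcal E$, let $J_{\mathcal S}$ keep the diagonal of $J$ and the entries on $\mathcal S$, and put $K_{\mathcal S}=J_{\mathcal S}-J$. Given subgraphs $\mathcal S_n$ with $J_{\mathcal S_n}$ invertible, the iteration of [2] is

$$\widehat x^{(n)}=J_{\mathcal S_n}^{-1}\big(K_{\mathcal S_n}\widehat x^{(n-1)}+h\big).\tag{1}$$

The error $e^{(n)}=x-\widehat x^{(n)}$ and the residual $h^{(n)}=Je^{(n)}$ satisfy

$$e^{(n)}=J_{\mathcal S_n}^{-1}K_{\mathcal S_n}e^{(n-1)}=e^{(n-1)}-J_{\mathcal S_n}^{-1}h^{(n-1)}.\tag{2}$$

The choice $\mathcal S_n=\emptyset$ is a Gauss-Jacobi step.

Three adaptive rules are proposed in [2]. The *tree rule* takes a maximum-weight spanning tree for the weights

$$\sigma_{u,v}=\big(|h_u^{(n-1)}|+|h_v^{(n-1)}|\big)\frac{|R_{u,v}|}{1-|R_{u,v}|}.\tag{3}$$

The *hypertree rule* adds edges to this tree subject to a fixed bound on treewidth. The *DD rule*, intended for non-walk-summable models, scans the edges in decreasing order of (3). It accepts an edge if the subgraph stays acyclic and its model stays diagonally dominant.

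## 3 Analysis of a Single Iteration

In this section we compute how much one step reduces the error. Let $r=h^{(n-1)}\ne0$ and $\Delta=J_{\mathcal S}^{-1}r$. By (2), using $\mathcal S$ at iteration $n$ gives the *gain*

$$\Gamma(\mathcal S)\triangleq\|e^{(n-1)}\|_J^2-\|e^{(n)}\|_J^2=2r^T\Delta-\Delta^TJ\Delta=\Delta^T(2J_{\mathcal S}-J)\Delta.\tag{4}$$

This classical identity underlies the criterion $2J_{\mathcal S}-J\succ0$ for stationary convergence [1, 5].

Changing the signs of variables preserves gains and spectral radii, and gains are quadratic in $r$. We may therefore assume that $r\ge0$ and $\|r\|=1$. In these coordinates, define

$$A=-R,\qquad g=r-Ar,\qquad c_{u,v}=A_{u,v}r_ur_v,\qquad c(\mathcal S)=\sum_{\{u,v\}\in\mathcal S}c_{u,v}.$$

We call $c_{u,v}$ the *weight* of an edge. Note that $J=I+A$ and $\Gamma(\emptyset)=1-r^TAr$.

**Proposition 1** *Let $J_{\mathcal S}=I+B$ be invertible, and put $f=Br$, $b=-J_{\mathcal S}^{-1}f$ and $q=f^TJ_{\mathcal S}^{-1}f$. Then*

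$$\Gamma(\mathcal S)=\Gamma(\emptyset)+4c(\mathcal S)-3q+2b^Tg-b^T(A-B)b.\tag{5}$$

**Proof**: We have $\Delta=r+b$, so (4) gives $\Gamma(\mathcal S)=\Gamma(\emptyset)-2b^TAr-b^TJb$. Now substitute $Ar=r-g$, together with $-b^Tr=f^T(r+b)=2c(\mathcal S)-q$ and $b^TJb=q+b^T(A-B)b$. $\square$

This identity explains the constant 2. If $\varrho(R)\le1+\eta$, a Gauss-Jacobi step loses at most $\eta$. When it does lose, the total edge weight $r^TAr/2$ exceeds $1/2$. Some forest then has weight at least $1/(2k)$, and the second term of (5) contributes at least $2/k$. The difficulty is that the other terms can cancel this contribution. Two elementary bounds will help us control them.

**Lemma 1** *Let $C$ be a symmetric matrix with zero diagonal.*

*(a) If $\|C\|\le1+\eta$ and $r^TCr\ge1-\eta$, where $\|r\|=1$ and $0\le\eta\le1$, then $\|r-Cr\|^2\le5\eta$.*

*(b) If every row of $C$ has norm at most $s$, and the graph of $C$ has an orientation with out-degrees at most $j$, then $\|\bar C\|\le2s\sqrt j$.*

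**Proof**: For (a), expanding the square gives the bound $1-2(1-\eta)+(1+\eta)^2\le5\eta$. For (b), the Cauchy-Schwarz inequality gives

$$|z^T\bar Cz|\le2\Big(\sum_{u\to v}z_u^2\Big)^{1/2}\Big(\sum_{u\to v}C_{u,v}^2z_v^2\Big)^{1/2}\le2s\sqrt j\,\|z\|^2.\qquad\square$$

## 4 An adaptive algorithm for non-walk-summable models

Throughout this section, $J$ is valid, $\mathcal G$ has arboricity at most $k$, and $|R_{u,v}|\le a<1$ for all $u,v$. The rule has a parameter $\tau\in(0,1/4]$. Set

$$D=\frac4{1-a},\qquad\delta=\frac1{3D},\qquad\eta_0=\frac{\tau^3}{(200D)^2}.$$

We use only edges with $A_{u,v}>0$. Label the endpoints of such an edge so that $r_u\le r_v$, breaking ties by a fixed order, and call $u$ its *lower endpoint*. The edge is

- *light* if $A_{u,v}r_v\le\tau r_u$;
- *moderate* if $\tau r_u<A_{u,v}r_v\le(1+\delta)r_u$;
- *steep* if $A_{u,v}r_v>(1+\delta)r_u$.

Let $W$ and $Z$ be the sets of lower endpoints of moderate and steep edges, respectively. For $U\subseteq V$, let $r_U$ be $r$ with the entries outside $U$ set to zero, and let $m(U)=\|r_U\|^2$.

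The candidates at each iteration are the empty subgraph, one forest of light edges, and a polynomial-size family of star forests made of moderate edges. **The rule selects the candidate with the largest gain (4).** Evaluating a gain requires only the residual and $\mathcal O(|V|+|\mathcal E|)$ operations.

For the analysis, suppose that

$$\varrho(R)\le1+\eta,\qquad0<\eta\le\eta_0/\sqrt k.\tag{6}$$

If $\Gamma(\emptyset)\ge\eta$, the empty subgraph will suffice. In Lemmas 2 and 3 we therefore assume (6) and $\Gamma(\emptyset)<\eta$. These assumptions and Lemma 1 give

$$\Gamma(\emptyset)\ge-\eta,\quad\|g\|^2\le5\eta,\quad\|A\|\le\tfrac43,\quad\sum_vA_{u,v}^2\le(1+\eta)^2\le2,\quad\|\bar A\|\le3\sqrt k.\tag{7}$$

### 4.1 Light edges

The first construction modifies the DD rule of [2]. It uses the weights $c_{u,v}$, and it measures diagonal dominance in the scaling given by the residual.

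Start with $\mathcal F=\emptyset$. Call a node $u$ *saturated* if $\sum_{v:\{u,v\}\in\mathcal F}A_{u,v}r_v\ge\tau r_u$. Scan the light edges in decreasing order of weight, adding an edge to $\mathcal F$ if it creates no cycle and neither endpoint is saturated. Let $Y$ be the final set of saturated nodes.

A light edge adds at most $\tau r_u$ to the sum at either endpoint $u$. Hence $B=J_{\mathcal F}-I$ satisfies $Br\le2\tau r$. This matrix is non-negative and is supported on nodes with $r_u>0$. It follows that $\|B\|\le2\tau$, so $J_{\mathcal F}\succ0$.

**Lemma 2** *We have $m(Y)\le2c(\mathcal F)/\tau$. The light edges with no endpoint in $Y$ have total weight at most $k\,c(\mathcal F)$. Moreover,*

$$\Gamma(\mathcal F)\ge4(1-10\sqrt\tau)\,c(\mathcal F)-(1+10\sqrt\tau)\,\eta.\tag{8}$$

**Proof**: Write $c=c(\mathcal F)$. The first claim follows from $\tau m(Y)\le r^TBr=2c$.

For $t>0$, let $\mathcal F_t$ consist of the edges of $\mathcal F$ of weight at least $t$. A light edge of weight at least $t$ that avoids $Y$ was either accepted or closed a cycle with earlier edges. In both cases its endpoints lie in one component of $\mathcal F_t$. By the arboricity bound, there are at most $k|\mathcal F_t|$ such edges. Integrating over $t$ proves the second claim.

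Finally, $\|f\|^2\le2\tau r^Tf=4\tau c$ and $\|J_{\mathcal F}^{-1}\|\le2$. Thus $q\le8\tau c$ and $\|b\|^2\le16\tau c$. By (7),

$$|b^T(A-B)b|\le32\tau c,\qquad2|b^Tg|\le8\sqrt{5\tau c\eta}\le9\sqrt\tau\,(c+\eta).$$

Substituting in (5) and using $56\tau\le28\sqrt\tau$ gives (8). $\square$

### 4.2 Moderate edges

For moderate edges, the term $3q$ in (5) is no longer negligible. We show that on suitable stars it still leaves a fixed fraction of $4c$.

For each $u\in W$, fix a moderate edge $\{u,\pi(u)\}$ with lower endpoint $u$, and write $a_u=A_{u,\pi(u)}$. Let $p$ be the largest integer power of two not exceeding $\tau/(144D^2\sqrt k)$. *Mark* each node of $W$ with probability $p$, pairwise independently. *Keep* a marked node $u$ if $\pi(u)$ is unmarked and

$$\sum_{u'\ne u\ \text{marked},\ \pi(u')=\pi(u)}a_{u'}^2\le2\tau/D.\tag{9}$$

Let $\mathcal S$ consist of the edges $\{u,\pi(u)\}$ with $u$ kept. It is a disjoint union of stars with marked leaves and unmarked centers. On any one star, (9) gives

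$$\beta\triangleq\sum_{\text{leaves }u}a_u^2\le a^2+2\tau/D\le1-2/D.\tag{10}$$

The corresponding block of $B=J_{\mathcal S}-I$ has norm $\sqrt\beta<1$, so $J_{\mathcal S}\succ0$.

To produce the marks we use the standard construction [11]. Identify $W$ with a subset of the smallest field of characteristic two having at least $\max(|V|,1/p)$ elements. Mark $u$ if $\xi_1u+\xi_2$ lies in a fixed subset of density $p$, for uniform field elements $\xi_1,\xi_2$. The rule tries all $\mathcal O(|V|^2+p^{-2})$ pairs $(\xi_1,\xi_2)$, and so is deterministic.

**Lemma 3** *If $m(W)\ge\tau$, then one of these star forests has gain at least $\eta$.*

**Proof**: We bound the expectation of (5) in three stages.

*One star*: Consider a star with center $v$, and let $y=\sum_ua_ur_u$, the sum being over its leaves. The star has weight $yr_v$. Any one leaf contributes at most $ar_v$ to $y$. Since $r_u<a_ur_v/\tau$ for every leaf, (9) shows that the others contribute at most $2r_v/D$. Also, $a_ur_v\le(1+\delta)r_u$ for every leaf. Therefore

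$$y\le r_v,\qquad\beta r_v\le(1+\delta)y.\tag{11}$$

On this star $f_v=y$ and $f_u=a_ur_v$. Solving $J_{\mathcal S}b=-f$ gives

$$b_v=\frac{\beta r_v-y}{1-\beta},\qquad b_u=-\frac{a_u(r_v-y)}{1-\beta}.\tag{12}$$

By (10) and (11), the contribution of the star to $q=-f^Tb$ is

$$yr_v+\frac{(r_v-y)(\beta r_v-y)}{1-\beta}\le\Big(1+\frac{\delta D}2\Big)yr_v=\frac76\,yr_v.$$

Summing over the stars gives $4c(\mathcal S)-3q\ge c(\mathcal S)/2$.

*Expected weight*: Condition on $u$ being marked. Then $\pi(u)$ is marked with probability at most $p$, and the sum in (9) has expectation at most $2p$. By Markov's inequality, $u$ is kept with conditional probability at least $1-p-pD/\tau\ge1/2$. Its edge has weight at least $\tau r_u^2$. Hence

$$\mathbb E[4c(\mathcal S)-3q]\ge p\tau\,m(W)/4.$$

*Interactions*: Let $z^u$ have entry $r_u$ at $u$, entry $a_ur_u$ at $\pi(u)$, and zeros elsewhere. Equations (10)–(12) give the entrywise bound $|b|\le D\sum_{u\text{ kept}}z^u$. By (7) and Cauchy-Schwarz, the vector $z=\sum_{u\in W}z^u$ satisfies $\|z\|^2\le(1+\sqrt2)^2m(W)\le6m(W)$.

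The matrix $A-B$ vanishes on the diagonal and on the selected edges. Thus only pairs of *distinct* kept nodes contribute to the resulting bound on $|b^T(A-B)b|$. Each such pair is marked with probability $p^2$, so

$$\mathbb E|b^T(A-B)b|\le D^2p^2z^T\bar Az\le18D^2p^2\sqrt k\,m(W)\le p\tau\,m(W)/8.$$

Since $\eta\le\eta_0$ and $m(W)\ge\tau$, we also have

$$\mathbb E|2b^Tg|\le2Dp\|z\|\|g\|\le11Dp\sqrt{\eta\,m(W)}\le p\tau\,m(W)/16.$$

Combining these estimates with $p\ge\tau/(288D^2\sqrt k)$ gives

$$\mathbb E\,\Gamma(\mathcal S)\ge p\tau^2/16-\eta\ge8\eta_0/\sqrt k-\eta\ge\eta.\qquad\square$$

### 4.3 Convergence

It remains to show that $\mathcal F$ has enough weight when $m(W)$ is small.

**Theorem 1** *For $a,\varepsilon\in(0,1)$ there are constants $k_0(a,\varepsilon)$ and $\gamma(a)>0$ with the following property. Let $J$ be a valid model with arboricity at most $k$ and all $|R_{u,v}|\le a$. Suppose that either*

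*(i) $k\ge k_0$ and $\varrho(\bar R)\le1+(2-\varepsilon)/k$, or*

*(ii) $k\ge1$ and $\varrho(R)\le1+\gamma/k$.*

*Then, for a suitable $\tau$ depending only on $a$ and $\varepsilon$, the rule selects forests with $J_{\mathcal S_n}\succ0$. For every $h$ and every initial guess,*

$$\|e^{(n)}\|_J^2\le\big(1-\gamma'\lambda_{\min}(J)/k\big)^n\,\|e^{(0)}\|_J^2,$$

*where $\gamma'=\varepsilon/2$ in case (i) and $\gamma'=\gamma$ in case (ii). For fixed $a$ and $\varepsilon$, each selection takes a number of arithmetic operations polynomial in $|V|$ and $k$.*

**Proof**: Validity of the forests and the operation count were established above. Since $\|Je\|^2\ge\lambda_{\min}(J)\|e\|_J^2$, it suffices to find a candidate of gain at least $\gamma'/k$ when $\|r\|=1$.

In case (i), take $\sqrt\tau=\varepsilon/104$, $k_0=4/\eta_0^2$ and $\eta=(2-\varepsilon)/k$. In case (ii), take $\sqrt\tau=\delta^2/160$, $\gamma=\eta_0$ and $\eta=\gamma/k$. In both cases (6) holds and $\eta\ge\gamma'/k$. We are done if $\Gamma(\emptyset)\ge\eta$. Otherwise, Lemma 3 applies if $m(W)\ge\tau$. So assume that $\Gamma(\emptyset)<\eta$ and $m(W)<\tau$, and write $c=c(\mathcal F)$.

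*Case (i)*: We claim that $2kc\ge1-6\sqrt\tau$. To prove this we may assume $2kc<1$, so that $m(Y)\le1/(k\tau)\le\tau$ by Lemma 2.

We have $r^T\bar Ar\ge r^TAr>1-\eta$ and $\|\bar A\|\le1+\eta$. Lemma 1(a) gives $\|r-\bar Ar\|^2\le5\eta$. Every $u\in Z$ satisfies $(\bar Ar-r)_u\ge\delta r_u$, and therefore $m(Z)\le5\eta/\delta^2\le\tau$.

Let $U=V\setminus(W\cup Y\cup Z)$. Every edge inside $U$ with $A_{u,v}>0$ is light and avoids $Y$. By Lemma 2,

$$2kc\ge r_U^TAr_U\ge r^TAr-2\|A\|\|r-r_U\|\ge1-\eta-\tfrac83\sqrt{3\tau}\ge1-6\sqrt\tau.$$

This proves the claim. Now (8) gives

$$k\,\Gamma(\mathcal F)\ge2(1-10\sqrt\tau)(1-6\sqrt\tau)-(1+10\sqrt\tau)(2-\varepsilon)\ge\varepsilon-52\sqrt\tau=\varepsilon/2.$$

*Case (ii)*: Here $m(Z)$ need not be small, but it is bounded away from 1. We claim that $2kc\ge\tau^2$. We may assume $2c<\tau^2$, so that $m(Y)\le\tau$.

Put $\zeta=\delta/4$. Since $\eta\le\delta/6$, we have $(1+\eta)^2/(1+\delta)\le1-\zeta$. Every $u\in Z$ has a neighbor $v$ with $r_u<A_{u,v}r_v/(1+\delta)$. Squaring, summing and using (7) gives $m(Z)\le1-\zeta$.

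Let $U=V\setminus(W\cup Y)$ and $X=U\setminus Z$. Then $m(X)\ge\zeta-2\tau$, and

$$r_X^TAr_U=r_X^T(r-g)-r_X^TA(r-r_U)\ge m(X)-\sqrt{5\eta}-\tfrac43\sqrt{2\tau}\ge m(X)-3\sqrt\tau.$$

For an upper bound, consider the positive terms $A_{v,u}r_vr_u$ with $v\in X$ and $u\in U$. None comes from a moderate edge. Those from light edges sum to at most $2kc$, by Lemma 2. For a steep edge, the lower endpoint must be $u$, so its term is at most $A_{v,u}^2r_v^2/(1+\delta)$. Thus

$$r_X^TAr_U\le2kc+(1-\zeta)m(X).$$

Comparing the two bounds gives $2kc\ge\zeta^2-5\sqrt\tau=\delta^2/32\ge\tau^2$, as claimed. Finally, (8) yields

$$\Gamma(\mathcal F)\ge3c-2\eta\ge\big(\tfrac32\tau^2-2\gamma\big)/k\ge\gamma/k.\qquad\square$$

Each selected forest is itself walk-summable, because its matrix $B$ is non-negative and has norm less than 1. Starting from zero, every iterate is therefore an absolutely convergent sum over walks, even when the sum over all walks in $\mathcal G$ is not. In this sense the rule supplies an ordering of the kind asked for in [2].

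## 5 Divergent examples

### 5.1 Arbitrary sequences of subgraphs

We now show that the constant 2 cannot be increased. It is not enough to check that each subgraph is unstable, since switching among unstable subgraphs can give convergence. Instead, we find a cone of errors that every tractable subgraph preserves and expands.

**Theorem 2** *Fix $\varepsilon\in(0,1)$. For every sufficiently large $k$, there are $\alpha=\alpha(k)>0$ and arbitrarily large valid models with the following properties. The graph is $(2k-1)$-regular and has arboricity at most $k$. All $|R_{u,v}|\le1/k$, the condition number of $J$ is at most 3, and*

$$\varrho(R)=\varrho(\bar R)=1+(2+\varepsilon)/k.$$

*For $h=\mathbf 1$, $\widehat x^{(0)}=0$, and every sequence of subgraphs of treewidth at most $\alpha|V|$, the iteration is well defined and*

$$\|e^{(n)}\|\ge\Big(1+\frac\varepsilon{2k}\Big)^n\|e^{(0)}\|.$$

**Proof**: Let $d=2k-1$ and $\omega=1+(2+\varepsilon)/k$. Asymptotic notation refers to $k\to\infty$, uniformly in the number of nodes and in the subgraph.

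*The model*: For fixed $d\ge3$, a random $d$-regular graph on an even number $N$ of nodes has the following two properties with probability tending to 1 as $N\to\infty$.

- Every adjacency eigenvalue except the largest has magnitude at most $2\sqrt d$ [12].
- For some $\alpha_0=\alpha_0(d)>0$, every set $U$ of at most $\alpha_0N$ nodes has at least $(d-2-2/d)|U|$ outgoing edges [13, Theorem 4.16]. Equivalently, it spans at most $(1+1/d)|U|$ edges.

Fix such a graph. Let $A$ be $\omega/d$ times its adjacency matrix, and put $J=I+A$. The spectrum of $J$ lies in $[1-2\omega/\sqrt d,\,1+\omega]$, and the stated properties of the model follow.

*Tractable subgraphs have few edges*: Let $\mathcal S$ have treewidth $t\le\alpha N$, where $\alpha=\alpha_0/(2d^2)$. Root a tree decomposition of width $t$, and choose a lowest bag whose subtree covers more than $\alpha_0N$ nodes. Delete that bag, set aside the other nodes of the subtree, and repeat on the remainder. There are at most $1/\alpha_0$ rounds. Thus deleting at most $(t+1)/\alpha_0$ nodes leaves components of size at most $\alpha_0N$. For large $N$, it follows that

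$$|\mathcal S|\le(1+1/d)N+d(t+1)/\alpha_0\le(1+2/d)N.\tag{13}$$

*Tractable subgraphs have small norm*: Write $J_{\mathcal S}=I+B$. By (13), the set $H$ of nodes of $\mathcal S$-degree greater than $d^{1/3}$ has size at most $4Nd^{-1/3}$. The part of $B$ inside $H$ is non-negative and entrywise bounded by the corresponding submatrix of $A$. Since $\|A-\omega\mathbf 1\mathbf 1^T/N\|\le2\omega/\sqrt d$, its norm is at most $\omega(|H|/N+2/\sqrt d)$.

Orient every other edge of $\mathcal S$ away from an endpoint outside $H$. Lemma 1(b) bounds the norm of this part by $2\omega d^{-1/3}$. Hence $\|B\|=\mathcal O(d^{-1/3})$, and in particular $J_{\mathcal S}\succ0$.

*The cone*: For the rest of the proof, use the inner product $\langle u,v\rangle=u^Tv/N$ and its norm, and write $\langle u\rangle=\langle\mathbf 1,u\rangle$. Let $w_+$ denote the entrywise positive part of $w$. Consider the nonzero multiples of vectors $\mathbf 1+w$ with

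$$\langle w\rangle=0,\qquad\|w\|\le4d^{-1/2},\qquad\|w_+\|\le d^{-3/4}.\tag{14}$$

The initial error $\mathbf 1/(1+\omega)$ is of this form. By (2), one iteration maps $\mathbf 1+w$ to $-y$, where

$$(I+B)y=(A-B)(\mathbf 1+w).\tag{15}$$

Put $\psi=B\mathbf 1$. Its entries lie in $[0,\omega]$, so (13) gives

$$\langle\psi\rangle\le(2+o(1))/d,\qquad\|\psi\|^2\le\omega\langle\psi\rangle\le(2+o(1))/d.\tag{16}$$

Define $\xi$ by $y=\omega\mathbf 1-(1+\omega)\psi+\xi$. Substitution in (15) gives

$$(I+B)\xi=(1+\omega)B\psi+(A-B)w.$$

Since $\langle w\rangle=0$, we have $\|Aw\|\le2\omega d^{-1/2}\|w\|$. Therefore $\|\xi\|=\mathcal O(d^{-5/6})$.

*Expansion*: Taking the mean of (15), and using $\psi\ge0$, we obtain

$$\begin{aligned}\langle y\rangle&=\omega-\langle\psi\rangle-\langle\psi,w\rangle-\langle\psi,y\rangle\\&\ge\omega-(1+\omega)\langle\psi\rangle-\|\psi\|\big(\|w_+\|+\|\xi\|\big)\\&\ge\omega-(4+o(1))/d\ \ge\ 1+\varepsilon/(2k).\end{aligned}$$

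*Invariance*: Write $y=\langle y\rangle(\mathbf 1+w')$. Then $\langle w'\rangle=0$ and

$$\langle y\rangle\,w'=-(1+\omega)\big(\psi-\langle\psi\rangle\mathbf 1\big)+\big(\xi-\langle\xi\rangle\mathbf 1\big).$$

Because $\langle y\rangle\ge1$ and $\psi\ge0$,

$$\|w'\|\le(1+\omega)\|\psi\|+\|\xi\|\le(2\sqrt2+o(1))d^{-1/2},$$

$$\|w'_+\|\le(1+\omega)\langle\psi\rangle+\|\xi\|=\mathcal O(d^{-5/6}).$$

Thus $w'$ satisfies (14) for large $k$. By induction, $|\langle e^{(n)}\rangle|$ grows by a factor of at least $1+\varepsilon/(2k)$ at every iteration. The theorem follows because $\|e^{(n)}\|\ge|\langle e^{(n)}\rangle|$, with equality at $n=0$. $\square$

### 5.2 Stationary iterations and earlier adaptive rules

Next we attach long paths to the preceding model. This brings its walk-sum spectral radius close to 1. The instability persists for any method that uses a fixed tractable subgraph, or that uses tractable subgraphs which always contain the paths.

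**Theorem 3** *For every sufficiently large $k$ and every $\eta>0$, there are $\alpha'>0$ and arbitrarily large valid models with arboricity at most $k$, maximum degree $2k+1$, all $|R_{u,v}|\le1/2$, and $\varrho(\bar R)\le1+\eta$, for which the following hold.*

*(a) Every $\mathcal S$ of treewidth at most $\alpha'|V|$ with $J_{\mathcal S}$ invertible has $\varrho(J_{\mathcal S}^{-1}K_{\mathcal S})>1$. The stationary iteration therefore diverges for almost every $h$.*

*(b) For $h=\mathbf 1$ and $\widehat x^{(0)}=0$, every sequence of connected spanning subgraphs of treewidth at most $\alpha'|V|$ diverges. This includes the tree rule and, once the model is large enough, the hypertree rule.*

*(c) For $h=\mathbf 1$ and $\widehat x^{(0)}=0$, the DD rule diverges.*

**Proof**: Take the model $I+A$ of Theorem 2 with $\varepsilon=1/2$, and call its $N$ nodes the *core*. Attach two paths of $L$ new nodes to each core node. Give all the new edges, which we call *path edges*, partial correlation $s$.

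Let $P$ be the $L\times L$ information matrix of one attached path, and set $\mu=1-2s^2(P^{-1})_{1,1}$. At $s=1/2$ we have $P\succ0$ and $(P^{-1})_{1,1}=2L/(L+1)$, so $\mu=1/(L+1)$. By continuity, we can choose $s\in(1/3,1/2)$ with

$$0<\mu\le1/L,\qquad2s+\mu\omega/d>1.\tag{17}$$

Set the core block of $J$ equal to $I+\mu A$. Eliminating the path nodes leaves the Schur complement $\mu(I+A)\succ0$, so the model is valid. Also $\varrho(\bar R)\le2s+\mu\omega\le1+2/L$, and the paths do not increase the arboricity. Take $L\ge2/\eta$ and $\alpha'=\alpha/(2L+1)$. For a subgraph $\mathcal S$, let $B$ be the restriction of $A$ to its core edges.

*Stationary iterations*: The matrix $Q=2J_{\mathcal S}-J$ is obtained from $J$ by reversing the signs on omitted edges. Signs on path edges do not affect the Schur complement onto the core, which is therefore $\mu(I+2B-A)$. By (16),

$$\mathbf 1^T(I+2B-A)\mathbf 1/N\le1+(4+o(1))/d-\omega<0.$$

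Thus $Q$ is not positive-semidefinite. Consequently $J^{-1/2}J_{\mathcal S}J^{-1/2}$ has an eigenvalue $\nu<1/2$, which is nonzero by invertibility. Then $J_{\mathcal S}^{-1}K_{\mathcal S}$ has the eigenvalue $1-1/\nu$, whose magnitude exceeds 1.

*Connected subgraphs*: Every path edge is a bridge, so a connected spanning subgraph contains all of them. Then $K_{\mathcal S_n}$ is supported on the core, and eliminating the path nodes in (2) gives

$$(I+B)\,e^{(n)}_{\rm core}=(B-A)\,e^{(n-1)}_{\rm core}.\tag{18}$$

The same elimination in $Je^{(0)}=\mathbf 1$ shows that $e^{(0)}_{\rm core}$ is a positive multiple of $\mathbf 1$. This is the recursion of Theorem 2, so it diverges.

*The DD rule*: Suppose that the residual takes a common nonzero value $t$ on the core, as it does initially. The weights (3) of the path edges incident to the core are at least $|t|s/(1-s)>|t|/2$. Those of the core edges are less than $|t|/2$, since $\mu\omega/d<1/5$. Thus both path edges at every core node are accepted before any core edge is examined. By (17), every core edge is then rejected. All path edges are accepted, because $2s<1$.

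Hence (18) holds with $B=0$, and the constant core error is multiplied by $-\omega$. The new residual $K_{\mathcal S_n}(e^{(n-1)}-e^{(n)})$ is again constant and nonzero on the core. By induction, the core error grows as $\omega^n$. $\square$

For $\eta\le\gamma(1/2)/k$, our rule converges on these same models by Theorem 1(ii). This separates adaptive iterations from all tractable stationary ones.

The experiment in [2] does not give such a separation. Its graph is a 16-cycle with additional edges between nodes two steps apart. For the fixed matching $\mathcal S=\{\{0,1\},\{2,3\},\dots,\{14,15\}\}$, changing the signs of alternate pairs transforms $2J_{\mathcal S}-J$ into $J$. By (4), this stationary iteration converges in every valid model on that graph.

## 6 Discussion

We have measured how far subgraph selection extends the convergence of the ET iteration (1). For valid models with partial correlations bounded away from $\pm1$, the worst-case margin beyond walk-summability is $(2+o(1))/k$ as the arboricity $k$ grows. Forests chosen greedily from the current residual attain it. Planning several iterations ahead, or allowing any fixed larger treewidth, leaves the leading constant unchanged. For large $k$, insisting on a fixed tractable subgraph or on spanning trees loses the margin entirely, already for partial correlations at most $1/2$.

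We have not optimized $k_0$ and $\gamma$, and our values do not give useful numerical margins for small graphs. Finding the exact margin for small $k$ remains open. We have also not determined how the margin behaves as $a\to1$. Finally, when the margin is measured by $\varrho(R)$ in place of $\varrho(\bar R)$, Theorems 1(ii) and 2 show that it has order $1/k$ for fixed $a$, but they do not identify the constant.
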